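\documentclass[11pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb,fullpage}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{rem*}{Remark}
\theoremstyle{plain}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{observation}[defn]{Observation}

\def\epsilon{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mix}{\mathrm{Mix}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Choosing a Systematic Scan under Weitz's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weitz's condition $\alpha_W<1$ bounds the influence on a site, averaged over the blocks that contain it. Pedersen showed that it does not make every systematic scan mix. We ask whether it makes some short scan mix. We allow any block updates that preserve the target distribution, where a block has at most $s$ of the $n$ sites and a site lies in at most $b$ blocks. No degree bound is needed.

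If each round must update every block exactly once, the threshold is $1/e$. When $\alpha_W\le(1-\delta)/e$ (with unit site weights), some list of $O(\delta^{-1}\log(2sb/\delta))$ orders mixes after $O(\log n)$ repetitions. For every $a>1/e$ there is a system with non-reversible updates and $\alpha_W<a$ that no sequence of orders mixes. With $r$ updates of each block per round, the threshold is $r/(e\,(r!)^{1/r})$. It follows that $\alpha_W\le1-\delta$ always yields a scan that mixes in $O(\log n)$ scans and uses each block $O(\delta^{-1}\log(2sb/\delta))$ times. This multiplicity is optimal up to a constant factor when $b=2$, $\delta\le1/6$ and $s\ge(2/\delta)^6$.
\end{abstract}

\section{Introduction}

A \emph{spin system} gives each of $n$ sites a spin from a finite set, and specifies a distribution $\pi$ on the resulting configurations. One usually samples from $\pi$ by applying many updates, each of which alters a small \emph{block} of sites and preserves $\pi$. A \emph{random update} chain picks the next block at random. A \emph{systematic scan} works through a fixed list of blocks over and over again.

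Both chains can be analysed through the influence that sites have on one another. For single-site updates, Dobrushin's condition \cite{D} implies rapid mixing of random update and of the scan in any order; see Dyer, Goldberg and Jerrum \cite{DGJ,DGJnorms}. When blocks overlap, the condition generalises in two ways. Weitz \cite{W}, extending Dobrushin and Shlosman \cite{DS}, \emph{averages} the influence on a site over the blocks containing it (see also Rebeschini and van Handel \cite{RvH}). His condition $\alpha_W<1$ suffices for random update. Pedersen \cite{P} takes the \emph{worst} such block, and shows that the stronger condition $\alpha<1$ suffices for every scan.

Pedersen also shows that the average is not enough \cite[Observation 22]{P}. On a ring, let the update of the edge $\{i,i+1\}$ copy the spin of $i$ to $i+1$ and give $i$ a fresh uniform spin. Then $\alpha_W=1/2$, yet the clockwise scan carries one spin round the ring for ever. In fact no fixed order helps, because between two updates of an edge there is always an update of the next edge. But if we update each edge twice in succession, a single scan gives an exact sample.

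This suggests the question studied here. \emph{Can the failure of Weitz's condition always be repaired by changing only the schedule?} It is easy to find a good schedule that uses each block $O(\log n)$ times, by recording a whole run of random update. We want a scan in the usual sense, in which the number of uses of a block does not depend on $n$. We show that one always exists, and determine how many uses are needed. We also find the exact value of $\alpha_W$ below which it is enough to vary the order from one round to the next.

Much is now known about scans made of heat-bath updates. Gaitonde and Mossel \cite{GM} compare single-site heat-bath scans with random update up to polynomial factors. Blanca and Rafid \cite{BR} prove that they mix in $O(\log n)$ scans in any order, assuming approximate tensorisation of entropy, bounded degree, bounded marginals and connectivity. These arguments use the fact that a heat-bath update is a conditional expectation, and the ring shows that their conclusions fail for general updates. Our question is also one about products of non-negative matrices. In control theory, a stable convex combination of such matrices is known to yield a stable periodic product (see Fornasini and Valcher \cite{FV}); the issue here is to make the number of occurrences of each factor independent of the dimension. For positive semidefinite matrices, Lai and Lim \cite{LL} and De Sa \cite{DeSa} showed that sampling the factors without replacement can be worse than sampling with replacement, refuting a conjecture of Recht and R\'e \cite{RR}.

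We now give the definitions, which follow \cite{P}. Let $V$ be the set of sites and $\Omega^+$ the set of all configurations. Let $\Theta_1,\dots,\Theta_m$ be non-empty blocks that cover $V$. Block $\Theta_k$ carries a transition matrix $P^{[k]}$ on $\Omega^+$ that changes no spin outside $\Theta_k$ and leaves $\pi$ invariant. Nothing else is assumed about $\pi$ or the updates. In particular, an update may read any number of sites. Put $B(j)=\{k:j\in\Theta_k\}$, $b(j)=|B(j)|$, and
\[
s=\max_k|\Theta_k|,\qquad b=\max_j b(j).
\]

For each $k$ and each pair $\sigma,\tau\in\Omega^+$ differing at one site, fix a coupling of $P^{[k]}(\sigma,\cdot)$ and $P^{[k]}(\tau,\cdot)$. Let $\rho^k_{i,j}$ be the largest probability, over pairs differing only at $i$, that the coupled outputs differ at $j$. Give the sites positive weights $w_i$, and let $W=\max_iw_i/\min_iw_i$. The influence on $j$ under block $k$, and the two parameters, are
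\[
a^k_j=\sum_i\frac{w_i}{w_j}\rho^k_{i,j},\qquad
\alpha=\max_j\max_{k\in B(j)}a^k_j,\qquad
\alpha_W=\max_j\frac1{b(j)}\sum_{k\in B(j)}a^k_j.
\]

\begin{defn}
A \emph{schedule} is a finite word over $\{1,\dots,m\}$. It is an \emph{$r$-round} if every letter occurs exactly $r$ times, and a $1$-round is called an \emph{order}. The \emph{systematic scan} with schedule $k_1\dots k_L$ is the Markov chain with transition matrix $P^{[k_1]}\cdots P^{[k_L]}$. One step of this chain is one \emph{scan}.
\end{defn}

For $0<\epsilon<1$, let $\Mix(\M,\epsilon)$ be the least number of steps after which the chain $\M$ is within total variation distance $\epsilon$ of $\pi$ from every initial configuration. Logarithms are natural unless a base is shown. Define
\[
\theta_r=\frac{r}{e\,(r!)^{1/r}}.
\]
Thus $\theta_1=1/e$, $\theta_2=\sqrt2/e$, and $\theta_r$ increases to $1$. Our main theorem is proved in Section~\ref{sec:scan}.

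\begin{thm}\label{thm:main}
Let $r,p$ be positive integers and $0<\delta<1$. Suppose that
\[
\alpha_W\le(1-\delta)\theta_r\qquad\text{and}\qquad pr\delta\ge72\log(15rsb/\delta).
\]
Then there is a schedule consisting of $p$ consecutive $r$-rounds whose systematic scan $\M$ satisfies
\[
\Mix(\M,\epsilon)\le2+\frac{6\log(nW/\epsilon)}{pr\delta}.
\]
Given the influences and the weights, such a schedule can be found with an expected number of real arithmetic operations and biased coin tosses that is polynomial in $n,m,p,r$ and $1/\delta$.
\end{thm}

For $r=1$ this says that below $1/e$ it is enough to cycle through a list of orders whose length does not depend on $n$. The threshold cannot be raised for any $r$, even if the rounds are chosen at random or never repeat.

\begin{thm}\label{thm:sharp}
Let $r\ge1$ and $a>\theta_r$. There are arbitrarily large two-spin systems with $\pi$ uniform, unit weights, $\alpha_W<a$, and $s,b$ depending only on $r$ and $a$, with the following property. From any initial configuration, after any sequence of $r$-rounds, the total variation distance from $\pi$ is at least $1/2$.
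\end{thm}

Taking $r$ large in Theorem~\ref{thm:main} answers our question under Weitz's condition itself.

\begin{cor}\label{cor:weitz}
There is an absolute constant $C$ such that the following holds. Suppose $\alpha_W\le1-\delta$ with $0<\delta<1$, and let $r=\lceil C\delta^{-1}\log(2sb/\delta)\rceil$. Then some $r$-round has a systematic scan $\M$ with
\[
\Mix(\M,\epsilon)\le2+\frac{12\log(nW/\epsilon)}{r\delta}.
\]
\end{cor}

This amounts to at most $2rm+12m\delta^{-1}\log(nW/\epsilon)$ block updates. For comparison, the bound that the same condition gives for random update is $m\delta^{-1}\log(nW/\epsilon)$. The multiplicity $r$ has the right order in the following range.

\begin{thm}\label{thm:period}
Let $0<\delta\le1/6$ and $s\ge(2/\delta)^6$. There are arbitrarily large two-spin systems with $\pi$ uniform, unit weights, blocks of size at most $s$, $b=2$ and $\alpha_W\le1-\delta$, in which every systematic scan with a schedule of length at most $m\log s/(144\delta)$ stays at total variation distance at least $1/2$ from $\pi$ for ever.
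\end{thm}

Section~\ref{sec:round} analyses one random round, which is where $\theta_r$ arises. Section~\ref{sec:scan} turns this estimate into a periodic schedule. Section~\ref{sec:lower} proves Theorems~\ref{thm:sharp} and~\ref{thm:period}; like the ring, these examples use non-reversible updates. Section~\ref{sec:compare} compares the different kinds of schedule.

\section{Bounding the Influence of a Random Round}\label{sec:round}

Define a $V\times V$ matrix $R_k$ by $R_k(j,i)=(w_i/w_j)\rho^k_{i,j}$ for $j\in\Theta_k$, the other rows being those of the identity matrix. For a schedule $u=k_1\dots k_L$ put $M_u=R_{k_1}\cdots R_{k_L}$. Inequalities between matrices or vectors are entrywise, and $\one$ is the all-ones column vector.

\begin{lem}\label{lem:influence}
Apply the updates of $u$ in reverse order, starting from any configuration. The result is within total variation distance $W\,\one^{\top}M_u\one$ of $\pi$.
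\end{lem}
\begin{proof}
Let $\osc_i(f)$ be the largest change in $f$ caused by changing the spin at $i$. Lemma 6 of \cite{P} states that, for non-negative $f$,
\[
\osc_i(P^{[k]}f)\le1_{i\notin\Theta_k}\,\osc_i(f)+\sum_{j\in\Theta_k}\rho^k_{i,j}\,\osc_j(f).
\]
For the row vector $d(f)=(w_i\,\osc_i(f))_i$ this reads $d(P^{[k]}f)\le d(f)R_k$. Hence $P=P^{[k_L]}\cdots P^{[k_1]}$ satisfies $d(Pf)\le d(f)M_u$. If $f$ is the indicator of an event then, since $\pi P=\pi$,
\[
|Pf(\sigma)-\E_\pi f|\le\sum_i\osc_i(Pf)\le W\,\one^\top M_u\one.\qedhere
\]
\end{proof}

The reverse of an $r$-round is an $r$-round, so it suffices to find rounds for which these matrix products are small.

We generate an $r$-round as follows. Take an integer $N\ge2r$ and write the word $12\dots m$ out $N$ times. Its $Nm$ positions are called \emph{slots}. Independently for each block, choose $r$ of its $N$ slots uniformly at random. These slots \emph{fire} and the others are \emph{idle}. The firing slots spell an $r$-round. Put
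\[
h=\frac rN,\qquad\xi=\frac{h}{(1-h)\theta_r}.
\]
The next lemma is a form of the familiar comparison of balls in bins with Poisson variables. Its point is that the whole loss can be charged to the slots that are required to fire.

\begin{lem}\label{lem:pattern}
Fix $a+c$ distinct slots of one block. The probability that the first $a$ of them fire and the other $c$ are idle is at most $\xi^ae^{-hc}$.
\end{lem}
\begin{proof}
We may assume $a\le r$. The $a$ slots fire with probability at most $(N-r)^{-a}r!/(r-a)!$. Given this, draw the other $r-a$ firing slots one at a time. They all avoid the $c$ given slots with probability at most $(1-\zeta)^{r-a}$, where $\zeta=c/N$. On $[0,1]$ the function $(1-\zeta)^{r-a}e^{r\zeta}$ is largest at $\zeta=a/r$. So the probability is at most
\[
\frac{r!}{(r-a)!\,(N-r)^a}\Big(1-\frac ar\Big)^{r-a}e^ae^{-hc}
=\Big(\frac h{1-h}\Big)^a\,\frac{q_{r-a}}{q_r}\,e^{-hc},
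\]
where $q_i=i^ie^{-i}/i!$ and $0^0=1$. The ratios $q_i/q_{i-1}$ equal $1/e$ for $i=1$ and $e^{-1}(1+\frac1{i-1})^{i-1}$ for $i\ge2$, so they increase with $i$. The first $r$ of them have geometric mean $q_r^{1/r}=\theta_r$. The product of the $a$ largest of these is $q_r/q_{r-a}$, which is therefore at least $\theta_r^a$.
\end{proof}

This already handles a scan that is reshuffled in every round.

\begin{cor}\label{cor:shuffle}
Suppose $\alpha_W\le(1-\delta)\theta_r$ with $0<\delta<1$. The chain that performs an independent uniformly random $r$-round at each step has mixing time at most $\lceil\log(nW/\epsilon)/(r\delta)\rceil$.
\end{cor}
\begin{proof}
Let $D_k$ be the diagonal projection onto $\Theta_k$. A slot of block $k$ contributes the factor $(I-D_k)+1_{\rm idle}D_k+1_{\rm fires}D_kR_k$ to $M_u$. Expanding the product and applying Lemma~\ref{lem:pattern} to each block gives
\[
\E M_u\le\Big(\prod_{k=1}^m\big(I-D_k+e^{-h}D_k+\xi D_kR_k\big)\Big)^N.
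\]
As $N\to\infty$, the round $u$ becomes uniform and the right-hand side tends to $\exp(r\sum_kD_k(\theta_r^{-1}R_k-I))$. The exponent has non-negative off-diagonal entries and row sums at most $-r\delta$. So a uniform round has $\E M_u\one\le e^{-r\delta}\one$. Now use the independence of the rounds and Lemma~\ref{lem:influence}.
\end{proof}

\section{Constructing a Rapidly Mixing Scan}\label{sec:scan}

In this section we prove Theorem~\ref{thm:main}, whose hypotheses we assume throughout.

\subsection{Overview of the Construction}

Arrange $p$ rounds on a circle. A power of their matrix product is a sum over paths of influence that wind round this circle. There are two difficulties. First, a random choice of the rounds can fail somewhere in a large system, so it has to be corrected locally. Second, a path may meet the same slot on different laps, and then Lemma~\ref{lem:pattern} does not bound its expected weight.

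For the first we use a backtracking algorithm in the style of Moser and Tardos \cite{MT} and Grytczuk, Kozik and Micek \cite{GKM}. For the second we erase the part of a path between two visits to a slot. For ordinary loop erasure the erased weight is a ratio of determinants (see Lawler and Limic \cite[Chapter 9]{LawLim}). We show that here it is at most a power of such a ratio. The algorithm accepts its choices with probabilities given by the same power, so that the determinants cancel.

We use the parameters
\[
h=\frac1{\lceil16b/\delta\rceil},\quad N=\frac rh,\quad\eta=\frac{h\delta}{12},\quad\lambda=e^{2\eta},\quad K=\frac{15}{h\delta},\quad H=1+sK,\quad\beta=\lceil sH^2\rceil.
\]
Then $\beta\le4s^3K^2$, $K=5/(4\eta)$, $N\le r/(12\eta)$ and $1/\eta\le204b/\delta^2$. The hypothesis on $p$ therefore gives
\begin{equation}\label{eq:long}
\frac{\beta sNK}{\eta^2}\le\frac{rs^4}{\eta^6}\le\Big(\frac{15rsb}\delta\Big)^{12}\le e^{pr\delta/6}=\lambda^{pN}.
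\end{equation}

\subsection{Paths of Influence}

Place the $pNm$ slots of $p$ rounds on a circle, and let $k(t)$ be the block of slot $t$. A \emph{variable} is the set of $N$ slots of one block in one round. A \emph{value} for it says which $r$ of them fire. There are $pm$ variables.

A \emph{node} of slot $t$ is a pair $(j,t)$ with $j\in\Theta_{k(t)}$, so a slot has at most $s$ nodes. For any site $i$, let $\nxt(i,t)$ be the first node with site $i$ that comes strictly after slot $t$ on the circle. It lies between $1$ and $m$ slots ahead. The \emph{initial nodes} are the $n$ nodes $\nxt(i,t)$ where $t$ is the last slot of the last round. Define matrices $Q_0$ and $Q_1$, indexed by nodes, by
\[
Q_0\big((j,t),\nxt(j,t)\big)=1,\qquad Q_1\big((j,t),\nxt(i,t)\big)=R_{k(t)}(j,i)\quad(i\in V),
\]
with all other entries zero. Given values of the variables, let $Q$ take its rows from $Q_0$ in idle slots and from $Q_1$ in firing slots. Let $\bar Q=e^{-h}Q_0+\xi Q_1$.

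We enlarge these matrices slightly to make the rows within a slot comparable. Let $J(x,x')$ be $1$ if the nodes $x,x'$ are in the same slot and $0$ otherwise, and put
\[
A=\lambda\Big(I+\frac J{sK}\Big)Q,\qquad\bar A=\lambda\Big(I+\frac J{sK}\Big)\bar Q.
\]
A row of $A$ depends only on whether its slot fires, and
\begin{equation}\label{eq:rows}
A(x,\cdot)\le HA(x',\cdot)\quad\text{whenever $x,x'$ are in the same slot.}
\end{equation}

\begin{lem}\label{lem:decay}
For every $\ell\ge0$ we have $\bar A^\ell\one\le K\lambda^{-2\ell}\one$.
\end{lem}
\begin{proof}
Let $\mu=h(1-\delta/2)$, so that $\lambda^3\bar Q=e^{-\mu}Q_0+\lambda^3\xi Q_1$. Put $X=\sum_{\ell\ge0}(e^{-\mu}Q_0)^\ell$ and $Y=\lambda^3\xi Q_1$. We repeatedly use $1/(1-e^{-z})\le1+1/z$ for $z>0$. The row sums of $X$ are at most $1+1/\mu\le3/h$.

Successive steps of $Q_0$ from a node with site $j$ run cyclically through the blocks in $B(j)$. Grouping these steps $b(j)$ at a time, the corresponding row sum of $XY$ is at most
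\[
\lambda^3\xi\,\frac{b(j)\alpha_W}{1-e^{-\mu b(j)}}
\le\frac{\lambda^3(1+hb)}{1-h}\cdot\frac{1-\delta}{1-\delta/2}
\le e^{4hb-\delta/2}\le e^{-\delta/4}.
\]
Hence the vector $g=\sum_{\ell\ge0}(\lambda^3\bar Q)^\ell\one=\sum_{i\ge0}(XY)^iX\one$ satisfies
\[
\one\le g\le\frac3h\Big(1+\frac4\delta\Big)\one\le K\one.
\]
Since $\lambda^3\bar Qg=g-\one$, we get $\lambda^2\bar Ag=(I+J/(sK))(g-\one)\le g$. Iterating this gives the lemma.
\end{proof}

A \emph{path} of length $|\gamma|=\ell\ge0$ is a sequence of nodes $\gamma=(x_0,\dots,x_\ell)$. Its weight is $A(\gamma)=\prod_{i<\ell}A(x_i,x_{i+1})$, and $\bar A(\gamma)$ is defined in the same way. The path \emph{uses} the slots of $x_0,\dots,x_{\ell-1}$, and the variables containing them. It is \emph{simple} if these $\ell$ slots are distinct. Its last node is unrestricted.

\begin{lem}\label{lem:simple}
If the variables have independent uniform values and $\gamma$ is simple, then $\E A(\gamma)\le\bar A(\gamma)$.
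\end{lem}
\begin{proof}
Each factor of $A(\gamma)$ has the form $c_01_{\rm idle}+c_11_{\rm fires}$ with constants $c_0,c_1\ge0$. The matching factor of $\bar A(\gamma)$ is $c_0e^{-h}+c_1\xi$. The factors refer to distinct slots, so we can expand the product and apply Lemma~\ref{lem:pattern} to each variable.
\end{proof}

\subsection{Erasing Loops}

For a set $S$ of slots, let $A_S$ be the principal submatrix of $A$ on their nodes. Put
\[
\Phi(S)=\det(I-A_S)^\beta
\]
if $A_S$ has spectral radius less than $1$, and $\Phi(S)=0$ otherwise. Also $\Phi(\emptyset)=1$. For a non-negative matrix $F$ of spectral radius less than $1$ we have
\begin{equation}\label{eq:det}
\det(I-F)=\exp\Big(-\sum_{i\ge1}\frac{\tr F^i}i\Big).
\end{equation}
So this determinant can only increase when $F$ is replaced by a principal submatrix. In particular $\Phi(S)\le\Phi(S')\le1$ whenever $S'\subseteq S$.

The \emph{erasure} of a path $(x_0,\dots,x_\ell)$ is defined recursively. A path of length $0$ is its own erasure. Otherwise, let $i<\ell$ be the last index for which $x_i$ is in the slot of $x_0$. The erasure is then $x_0$ followed by the erasure of $(x_{i+1},\dots,x_\ell)$. It is a simple path with the same first and last nodes. We write $S\setminus\gamma$ for the set of slots in $S$ that $\gamma$ does not use.

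\begin{lem}\label{lem:erase}
Suppose $\Phi(S)>0$. The paths that use only slots in $S$ and have erasure $\gamma$ have total weight at most $A(\gamma)\,\Phi(S\setminus\gamma)/\Phi(S)$.
\end{lem}
\begin{proof}
We use induction on the length of $\gamma=(x_0,x_1,\dots)$, the case of length $0$ being trivial. Let $t$ be the slot of $x_0$; we may assume $t\in S$. Put $S'=S\setminus\{t\}$ and $G=(I-A_S)^{-1}$. Any path counted in the lemma runs within $S$ from $x_0$ to a node $x$ of $t$, steps to $x_1$, and continues along a path that uses only $S'$ and has erasure $(x_1,\dots)$. So it suffices to show that
\begin{equation}\label{eq:step}
\sum_xG(x_0,x)A(x,x_1)\le A(x_0,x_1)\,\frac{\Phi(S')}{\Phi(S)},
\end{equation}
where $x$ ranges over the nodes of $t$.

Let $\kappa=\det(I-A_{S'})/\det(I-A_S)\ge1$. By Cramer's rule, $G(x,x)$ is the determinant of $I-A_S$ with the node $x$ deleted, divided by $\det(I-A_S)$. Deleting the other nodes of $t$ as well can only increase the numerator, so $G(x,x)\le\kappa$. As $G-I=A_SG$, \eqref{eq:rows} gives
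\[
(G-I)(x_0,x)\le H\,(G-I)(x,x)\le H(\kappa-1).
\]
Also $A(x,x_1)\le HA(x_0,x_1)$. The left-hand side of \eqref{eq:step} is therefore at most
\[
A(x_0,x_1)\big(1+sH^2(\kappa-1)\big)\le A(x_0,x_1)\,\kappa^\beta
\]
by Bernoulli's inequality, as required.
\end{proof}

For a slot $t\notin S$, a \emph{return} to $t$ through $S$ is a path of positive length whose first and last nodes are in $t$ and whose other nodes are in $S$.

\begin{lem}\label{lem:return}
Suppose $\Phi(S)>0$ and $t\notin S$. Let $\Sigma$ be the total weight of the returns to $t$ through $S$. Then
\[
1-\frac{\Phi(S\cup\{t\})}{\Phi(S)}\le\beta\Sigma.
\]
The returns with erasure $\gamma$ have total weight at most $A(\gamma)\Phi(S\setminus\gamma)/\Phi(S)$. If $\gamma$ is the erasure of a return and $\bar A(\gamma)>0$, then $|\gamma|\ge pN$.
\end{lem}
\begin{proof}
For the first claim we may assume $\Sigma<1$. Let $F(x,x')$ be the total weight of the returns from $x$ to $x'$. The entries of $F^i$ sum to at most $\Sigma^i$ for $i\ge1$. Cutting paths at their visits to $t$, we see that the paths with all nodes in $S\cup\{t\}$ have finite total weight. So $A_{S\cup\{t\}}$ has spectral radius less than $1$. The Schur complement formula and \eqref{eq:det} give
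\[
\frac{\Phi(S\cup\{t\})}{\Phi(S)}=\det(I-F)^\beta\ge(1-\Sigma)^\beta\ge1-\beta\Sigma.
\]
For the second claim, note that erasure keeps the first step of a return, and apply Lemma~\ref{lem:erase} to the rest of it. Finally, each step with positive weight under $\bar A$ advances between $1$ and $m$ slots, and the circle has $pNm$ slots.
\end{proof}

\subsection{The Algorithm and Proof of Mixing}

The algorithm maintains a set $U$ of variables that have been assigned values. We also write $U$ for the set of their slots. Initially $U$ is empty, and $\Phi(U)>0$ will hold throughout. Fix an ordering of the variables. Each step is of one of two types.

\begin{enumerate}
\item \emph{Some variable is unassigned.} Give the first such variable $v$ a fresh uniform value. Set $S=U$ and go through the slots $t$ of $v$ in turn, adding $t$ to $S$ with probability $\Phi(S\cup\{t\})/\Phi(S)$. If all are added, add $v$ to $U$; the step is a \emph{success}. Otherwise stop at the first slot $t$ that is refused. Draw a return to $t$ through $S$ with probability proportional to its weight, and let $\gamma$ be its erasure. Discard the values of all variables used by $\gamma$, including $v$.

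\item \emph{All variables are assigned.} Let $\Gamma$ be the total weight of the paths that start at initial nodes, which is finite because $\Phi(U)>0$. If $\Gamma\le n\lambda^{pN}$, halt. Otherwise draw one of these paths with probability proportional to its weight, and let $\gamma$ be its erasure. Discard the values of all variables used by $\gamma$.
\end{enumerate}

\begin{lem}\label{lem:halt}
The probability that the algorithm completes $T$ steps without halting is at most $e^{\eta(2pm-T)}$.
\end{lem}
\begin{proof}
The \emph{outcome} of a step is either a success or the path $\gamma$. Its \emph{cost} $c$ is $1$ for a success, $\beta A(\gamma)$ for a path in a step of type 1, and $A(\gamma)/(n\lambda^{pN})$ in a step of type 2. Let $\bar c$ be the same quantity with $\bar A$ in place of $A$.

Condition on the past, and on the fresh value if there is one. We claim that an outcome which changes $U$ to $U'$ has probability at most
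\begin{equation}\label{eq:cost}
c\;\Phi(U')/\Phi(U).
\end{equation}
For a success this is an equality. In a step of type 1, a path $\gamma$ determines the refused slot $t$ and hence $S$. By Lemma~\ref{lem:return} its probability is at most
\[
\frac{\Phi(S)}{\Phi(U)}\cdot\beta\Sigma\cdot\frac{A(\gamma)\,\Phi(S\setminus\gamma)}{\Sigma\,\Phi(S)},
\]
and it is zero if $\Sigma=0$. This gives \eqref{eq:cost} because $U'\subseteq S\setminus\gamma$. In a step of type 2, \eqref{eq:cost} follows in the same way from Lemma~\ref{lem:erase} and $\Gamma>n\lambda^{pN}$.

Draw independent uniform values $\omega_1,\dots,\omega_T$ in advance, and let step $i$ use $\omega_i$ if it needs a value. Fix a possible \emph{record}, that is, a sequence of $T$ outcomes. It determines the set $U$ at every time, and which $\omega_i$ each assigned variable holds. Given the $\omega_i$, the factors $\Phi$ in \eqref{eq:cost} telescope, so the record has conditional probability at most $c_1\cdots c_T$. The cost $c_i$ depends only on the values discarded at step $i$, and no value is discarded twice. So these costs are independent, and by Lemma~\ref{lem:simple} the record has probability at most $\bar c_1\cdots\bar c_T$.

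Put $\ell_i=0$ if outcome $i$ is a success, and $\ell_i=|\gamma|+1$ if it is a path $\gamma$. Step $i$ changes the number of assigned variables by at least $1-\ell_i$. Hence $\sum_i\ell_i\ge T-pm$, and the probability in the lemma is at most
\[
\lambda^{pm-T}\sum_{\rm records}\;\prod_{i=1}^T\bar c_i\lambda^{\ell_i}.
\]
Fix the first $i-1$ outcomes, which determine the type of step $i$ and its variable $v$, and sum $\bar c_i\lambda^{\ell_i}$ over outcome $i$. Note that $\lambda/(1-\lambda^{-1})\le1/\eta$, since $\eta\le1/192$. In a step of type 1 the path starts at one of the at most $sN$ nodes of $v$. By Lemmas~\ref{lem:decay} and~\ref{lem:return} and by \eqref{eq:long}, the sum is at most
\[
1+\beta sNK\sum_{\ell\ge pN}\lambda^{1-\ell}\le1+\frac{\beta sNK}{\eta\lambda^{pN}}\le1+\eta.
\]
In a step of type 2 it is at most $K\lambda^{-pN}\sum_{\ell\ge0}\lambda^{1-\ell}\le\eta$. So the probability is at most $\lambda^{pm-T}(1+\eta)^T\le e^{\eta(2pm-T)}$.
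\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:halt} the algorithm halts almost surely. Let $u$ be the word then spelled by the firing slots. It consists of $p$ $r$-rounds. Expand $\one^\top M_u^T\one$ as a sum over sequences of sites. It equals the total weight, under $Q$, of the paths that start at an initial node and stop on first passing the end of the $T$th lap. Each such path has length at least $TpN$. Since $A\ge\lambda Q$,
\[
\one^\top M_u^T\one\le\lambda^{-TpN}\,\Gamma\le n\,e^{-(T-1)pr\delta/6}.
\]
By Lemma~\ref{lem:influence}, the reverse of $u$ is a schedule with the stated mixing time.

The expected number of steps is at most $2pm+O(1/\eta)$, and there are at most $spNm$ nodes. The values of $\Phi$ and $\Gamma$ are found by Gaussian elimination; a non-negative matrix $F$ has spectral radius below $1$ exactly when $I-F$ has a non-negative inverse. The erased path can be drawn node by node, without drawing the original path. Indeed, the weight of a given prefix of the erasure is a product of sums like the left-hand side of \eqref{eq:step}, times the weight of the admissible continuations that use none of the slots of the prefix. All these quantities come from inverses of matrices $I-A_S$. So each step takes polynomially many operations.
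\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weitz}]
If $C$ is large enough then $r\delta/2\ge72\log(30rsb/\delta)$. Since $r!\le e\sqrt r\,(r/e)^r$, this also gives
\[
\theta_r\ge1-\frac{\log(e\sqrt r)}r\ge1-\frac\delta2.
\]
Thus $\alpha_W\le(1-\delta/2)\theta_r$. Apply Theorem~\ref{thm:main} with $p=1$ and with $\delta/2$ in place of $\delta$.
\end{proof}

\section{Spin Systems that Resist Scanning}\label{sec:lower}

Our examples extend the idea of Pedersen's ring, in which the updates pass one piece of information along without losing it. We store the information as the parity of a group of sites. By varying the sizes of the groups we can control the influences.

Take a finite set of \emph{cells}, and injective partial maps $\phi_1,\dots,\phi_m$ from cells to cells. Cell $z$ consists of $n_z\ge1$ sites with spins in $\{0,1\}$ and unit weights. Every block consists of all the sites. Update $k$ rewrites the cells simultaneously and independently, as follows.
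\begin{enumerate}
\item If $z=\phi_k(z')$, then $z$ receives a uniform string whose parity is the old parity of $z'$.
\item If $z$ is not in the image of $\phi_k$, then $z$ receives a uniform string.
\end{enumerate}
We call this a \emph{parity system}.

\begin{lem}\label{lem:parity}
The updates of a parity system preserve the uniform distribution, and they have couplings for which
\[
\alpha_W=\max_z\frac1{m\,n_z}\sum_{k,z':\,\phi_k(z')=z}n_{z'}.
\]
If $\phi_{k_L}\circ\dots\circ\phi_{k_1}$ fixes some cell, then after the updates $k_1,\dots,k_L$, from any configuration, the total variation distance from uniform is at least $1/2$.
\end{lem}
\begin{proof}
Under the uniform distribution the parities are independent fair bits. This remains true after an update because $\phi_k$ is injective, and the new strings are uniform given their parities.

Suppose two configurations differ at one site, which lies in cell $z'$. If $\phi_k(z')$ is undefined, use the identity coupling. Otherwise, obtain the second output from the first by flipping a uniformly chosen site of $z=\phi_k(z')$. Each site of $z'$ then has influence $1/n_z$ on each site of $z$ and none elsewhere. This gives the formula.

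A fixed cell regains its initial parity, which is an event of probability $1/2$ under the uniform distribution.
\end{proof}

To obtain arbitrarily large systems we take disjoint copies, each with its own blocks. This leaves $s$, $b$ and $\alpha_W$ unchanged. A schedule induces a schedule on each copy, and an $r$-round induces an $r$-round. If the blocks are required to be distinct as sets, give each an extra private site that its update refreshes.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Stirling's formula, $m^{-1}\big((rm)!/(r!)^m\big)^{1/(rm)}\to\theta_r$ as $m\to\infty$. So we may choose $m\ge2$ and a rational $\kappa<am$ with $\kappa>0$ and $\kappa^{rm}\ge(rm)!/(r!)^m$.

The cells are the vectors $z\in\{0,\dots,r\}^m$ other than $(r,\dots,r)$. The map $\phi_k$ is defined when $z_k<r$, and adds $1$ to $z_k$, where $(r,\dots,r)$ is read as $0$. It is injective. Every $r$-round takes cell $0$ back to itself.

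With $|z|=\sum_kz_k$, choose the integers $n_z$ proportional to
\[
\kappa^{-|z|}\,\frac{|z|!}{z_1!\cdots z_m!}.
\]
By the recurrence for multinomial coefficients, the sum in Lemma~\ref{lem:parity} equals $\kappa n_z$ when $z\ne0$. When $z=0$ it equals $\kappa^{1-rm}n_0\,(rm)!/(r!)^m\le\kappa n_0$. Hence $\alpha_W\le\kappa/m<a$, and Lemma~\ref{lem:parity} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:period}]
Put $d=\lfloor\frac16\log_2s\rfloor$ and $L=\lfloor d/(6\delta)\rfloor$. Then $2^d\ge1/\delta$, $d\ge\frac1{12}\log s$ and $L\ge d$. We build a parity system with two blocks.

For each integer $\ell$ with $L<\ell\le2L$ and each word $u\in\{1,2\}^d$, take a separate cycle of cells $0,\dots,\ell-1$. The map $\phi_k$ sends $t$ to $t+1$ modulo $\ell$, except that it is undefined when $t<d$ and $k\ne u_{t+1}$. For $0\le t\le\ell$ let
\[
\nu_t=\frac2\delta\,e^{2\delta t}\,2^{\max(d-t,0)},
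\]
and for $t<\ell$ give cell $t$ the size $\lceil\nu_t\rceil\le(1+\delta/2)\nu_t$. Since $e^{2\delta}<2$ and $e^{2\delta\ell}\le e^{2d/3}\le2^d$, we have $\nu_t\le\nu_0$ for every $t\le\ell$. In particular cell $0$ has size at least $\nu_\ell$.

If $t<d$, one map leads from $t$ to the next cell and $\nu_t/\nu_{t+1}=2e^{-2\delta}$. If $t\ge d$, both maps do and $\nu_t/\nu_{t+1}=e^{-2\delta}$. So Lemma~\ref{lem:parity} gives
\[
\alpha_W\le(1+\delta/2)e^{-2\delta}\le1-\delta.
\]
There are $2^dL$ cycles, each with at most $2L$ cells of size at most $3\cdot2^d/\delta$. The number of sites is thus at most $d^24^d/(6\delta^3)\le d^2\,32^d/6<64^d\le s$.

Now take any number of disjoint copies, with $m$ blocks in all, and a schedule of length at most $m\log s/(144\delta)\le md/(12\delta)$. On one of the $m/2$ copies it induces a word of length at most $L$. If that word is empty, the copy never changes. Otherwise some power of the word has a length $\ell$ with $L<\ell\le2L$. Let $u$ consist of the first $d$ letters of this power. The power then fixes cell $0$ of the cycle $(\ell,u)$. By Lemma~\ref{lem:parity}, the distance from $\pi$ is at least $1/2$ at infinitely many times. As this distance never increases, it is always at least $1/2$.
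\end{proof}

\section{A Comparison of Schedules}\label{sec:compare}

We finish by comparing what the parameter $\alpha_W$ guarantees for different kinds of schedule. Since $\alpha\le b\,\alpha_W$, Pedersen's theorem shows that every order mixes when $\alpha_W<1/b$. If the block size is unrestricted, being allowed to choose the order gains nothing. This is the case $p=1$ of the following observation.

\begin{observation}\label{obs:orders}
For all $b\ge2$ and $p\ge1$ there is a system with $\alpha_W=1/b$ and $s=pb(b!)^p$ in which no systematic scan consisting of $p$ orders mixes.
\end{observation}
\begin{proof}
Use a parity system with $b$ blocks and cells of size one. For each concatenation $u$ of $p$ orders, take a cycle of cells $0,\dots,pb-1$. On it, let $\phi_k$ send $t$ to the next cell if $k=u_{t+1}$, and be undefined otherwise. Apply Lemma~\ref{lem:parity}.
\end{proof}

So for fixed $b\ge3$ the number of orders in Theorem~\ref{thm:main} must grow like $\log s$. The same construction shows why the rounds in that theorem cannot simply be drawn at random. Take $b=3$, keep the cycle for just one word $u$, and form many disjoint copies. Then $\alpha_W=1/3$ and $s=3p$, so the theorem applies with $r=1$ once $p$ is large. But a random list of $p$ orders induces $u$ on some copy with probability tending to $1$ as the number of copies grows.

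Table~\ref{tbl} collects the thresholds. In each row, every system below the threshold mixes, and there are systems at or arbitrarily little above it that do not.

\begin{table}[ht]
\centering
\caption{Thresholds for $\alpha_W$ with general block updates and unrestricted block size}\label{tbl}
\begin{tabular}{l|c}
Schedule & Threshold\\ \hline
One order, worst or best ($b\ge2$ fixed) & $1/b$\\
Best list of orders, or a new random order each round & $1/e$\\
Best list of $r$-rounds, or a new random $r$-round each time & $\theta_r$\\
Best scan with multiplicity independent of $n$, or random update & $1$
\end{tabular}
\end{table}

Because arbitrary weights are allowed, our results also cover the dual condition, that the influence \emph{of} every site is small.

\begin{lem}
Let $0<\delta<1$, and suppose that $\sum_k\sum_{j\in\Theta_k}\rho^k_{i,j}\le(1-\delta)b(i)$ for every site $i$. Then there are weights with $W\le2nb/\delta$ and $\alpha_W\le1-\delta/2$.
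\end{lem}
\begin{proof}
The matrix $F(i,j)=b(i)^{-1}\sum_{k\in B(j)}\rho^k_{i,j}$ has row sums at most $1-\delta$. So the row vector $g=\sum_{\ell\ge0}(1-\delta/2)^{-\ell}\one^\top F^\ell$ has entries between $1$ and $2n/\delta$, and $gF\le(1-\delta/2)g$. Take $w_i=g_i/b(i)$.
\end{proof}

By Corollary~\ref{cor:weitz}, for fixed $s$, $b$ and $\delta$ this condition too yields a scan of length $O(m)$ that mixes in $O(\log n)$ scans.

\begin{rem*}
Our positive results apply in particular to heat-bath updates, but our examples say nothing about whether the thresholds are higher for that class. We also leave open whether the dependence on $b$ in Theorem~\ref{thm:main} is necessary.
\end{rem*}

\end{document}
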